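# Spectral Experts with Dependent Features: Low-Rank Regression on Any Expander Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Experts (Chaganty & Liang, 2013) learns a mixture of linear regressions by regressing powers of the response on tensor powers of the covariates. Its guarantee requires products of features to be linearly independent, which rules out even polynomial bases. We show that the nuclear norm penalty can replace this assumption. Suppose the design exposes $m$ linear measurements of a $d\times d$ matrix, and that these form a quantum expander, a deterministic condition. Then nuclear norm minimization recovers every positive semidefinite matrix supported on a random subspace of dimension $k\le m/(d\,\mathrm{polylog}\,d)$. This matches the parameter count up to logarithms. As a consequence, three moments suffice to learn $d/\mathrm{polylog}\,d$ random polynomial experts of any fixed degree in polynomial time. We also obtain nearly optimal results on the uniqueness of sums of squares and on matrix completion from a fixed expander graph.

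## 1. Introduction

Much of the appeal of a discriminative model is that its user may choose features freely, without modelling their distribution. Useful features are usually computed from a smaller set of raw inputs, so they satisfy algebraic relations.

Chaganty & Liang (2013) gave an efficient consistent estimator for a mixture of $k$ linear regressions with an unknown covariate distribution. Its central step regresses $y^2$ on $xx^\top$, with a nuclear norm penalty, to estimate $M_2=\sum_h\pi_h\beta_h\beta_h^\top$. Their analysis assumes that the matrices $xx^\top$ span all symmetric matrices, in which case ordinary least squares is already consistent. They observed that the assumption fails for $x=(1,t,t^2)$, whatever the law of $t$. This leaves a basic question: can low rank supply the information that dependent features remove?

The standard theory of low-rank recovery does not answer it. That theory needs independent random measurements or a restricted isometry. Here the unobserved directions are fixed by algebra, and they include matrices of rank three.

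We show that randomness in the experts can stand in for randomness in the measurements. For *every* design satisfying an expansion condition, low-rank regression works for almost as many random experts as parameter counting allows. For quadratic experts in $b$ variables, this raises the number that can be learned from three moments from about $b$ to $b^2/\mathrm{polylog}\,b$. For degree $D$ we reach $b^D/\mathrm{polylog}\,b$.

The proof builds a dual certificate by an iteration that reuses the same randomness at every step. We control it by showing that each residual is a Lipschitz function of the experts, and that such a function behaves like an independent Gaussian inside a centered multilinear expression.

### 1.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $e_+=\max(e,0)$. For a tensor $\mathsf T$, the unfolding with rows $(i,j)$ and columns $(p,q)$ is $\mathsf T_{ij|pq}$. The symmetric tensors of order $p$ over $U$ form $\mathrm{Sym}^pU$. Given a subspace $U$ with projector $\Pi$, put $X_\perp=(I-\Pi)X(I-\Pi)$ and $X_T=X-X_\perp$. The letters $c,C$ denote positive absolute constants.

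## 2. Model

Covariates $x\in\mathbb R^d$, with $d\ge3$, come from an unknown distribution. Independently, draw a component $h\sim\pi$ and zero-mean noise $\xi$ with known second and third moments. The response is
$$y=\beta_h^\top x+\xi .$$
Given $k$ and $n$ samples, the task is to estimate $\pi$ and $\beta_1,\dots,\beta_k$. Let $M_p=\sum_h\pi_h\beta_h^{\otimes p}$. Then
$$y_2=y^2-\mathbb E\xi^2,\qquad y_3=y^3-3y\,\mathbb E\xi^2-\mathbb E\xi^3$$
satisfy $\mathbb E[y_p\mid x]=\langle M_p,x^{\otimes p}\rangle$. So the second moment reveals exactly the projection $P_{\mathcal L}M_2$ onto the *visible subspace*
$$\mathcal L=\mathrm{span}\{xx^\top : x\text{ in the support}\}.$$

**Condition 1 (expander design).** A subspace $\mathcal L$ of symmetric matrices is an *$(m,\gamma)$-expander*, $0<\gamma\le1$, if it contains a finite family $(A_a)$ such that

- **(E1)** $\sum_aA_a^2=dI$;
- **(E2)** $\sum_a\langle A_a,X\rangle^2\le\mu\|X\|_F^2$ for all $X$, where $\mu=d^2/m$;
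- **(E3)** the map $\Phi(S)=\frac1d\sum_aA_aSA_a$ satisfies $\|\Phi(S)\|_F\le(1-\gamma)\|S\|_F$ for all traceless $S\in\mathbb R^{d\times d}$.

If the family consists of $m$ mutually orthogonal matrices of equal Frobenius norm, then (E1) implies (E2). In general, taking traces gives $m\le\dim\mathcal L$. Properties (E1) and (E3) say that $\Phi$ is a quantum expander (Hastings, 2007), the matrix analogue of a regular graph with a spectral gap.

**Condition 2 (random span).** The experts form a basis of a uniformly random $k$-dimensional subspace $U$, drawn independently of the design.

Independent standard Gaussian experts satisfy Condition 2. More generally, the basis and the positive weights may be chosen adversarially after $U$ is drawn.

## 3. Spectral Experts on a subspace

We keep the second-order regression of Chaganty and Liang as it is. We then run the third-order regression inside the subspace that it finds. The algorithm never needs to know the matrices $A_a$.

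> **Algorithm 1.** Input: $n$ samples, $k$, and a regularization strength $\tau$.
>
> 1. **Low-rank regression.** Over symmetric matrices, compute
> $$\hat M_2\in\arg\min_M\ \frac1{2n}\sum_{(x,y)}\big(\langle M,xx^\top\rangle-y_2\big)^2+\tau\|M\|_* .$$
> 2. **Restricted regression.** Let $\hat U$ be the top $k$-dimensional eigenspace of $\hat M_2$. Fit $\hat M_3\in\mathrm{Sym}^3\hat U$ by least squares of $y_3$ on $x^{\otimes3}$.
> 3. **Tensor factorization.** Whiten $\hat M_3$ using $\hat M_2$, run the robust tensor power method, and unwhiten.

**Related work.** Nuclear norm minimization succeeds with about $kd$ measurements when these are random (Recht et al., 2010; Candès & Tao, 2010; Gross, 2011). Among results for fixed measurements, the closest is that of Bhojanapalli & Jain (2014). They complete strongly incoherent matrices on nearly Ramanujan graphs from order $k^2d$ entries. For sparse vectors, Tropp (2008) showed that a random signal overcomes the analogous quadratic barrier. Theorem 1 below is a matrix counterpart of that phenomenon.

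With polynomial features, our problem becomes the decomposition of power sums. For quadratics in $b$ variables and powers up to three, Ge et al. (2015) handle $\tilde O(\sqrt b)$ components and Bafna et al. (2022) handle $\tilde O(b)$. Both allow smoothed components, and the latter need only the cubes. Garg et al. (2020) handle more components using much higher powers. Finding the span first and then solving a linear system, as in step 2, is the strategy of Ge et al.

Taveira Blomenhofer (2023) proposed finding the span by semidefinite programming. He proved success on open sets of instances for $k\le b-1$, and asked whether $\Theta(b^2)$ quadratics can have a uniquely representable sum of squares. Corollary 2 answers this up to logarithms, in every degree.

Recent polynomial-time algorithms for mixtures of regressions use moment tensors of growing order (Diakonikolas & Kane, 2024; arXiv:2612.50967). In our setting, the conditional moments do not linearly determine even the tensor of order two.

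## 4. Theoretical results

Our main result holds for any subspace $\mathcal L$, whether or not it comes from a covariate distribution.

**Theorem 1 (recovery on expander designs).** *Let $\mathcal L$ be an $(m,\gamma)$-expander, and let $U$ be a uniformly random subspace of dimension*
$$1\le k\le \frac{c\,\gamma^{16}}{\log^Cd}\cdot\frac md. \tag{1}$$
*With probability at least $1-d^{-10}$, every $M\succeq0$ with range in $U$ and every symmetric $M'$ satisfy*
$$\|M'-M\|_F\le d^3\Big(\|P_{\mathcal L}(M'-M)\|_F+\big(\|M'\|_*-\|M\|_*\big)_+\Big). \tag{2}$$
*In particular, $M$ is the unique symmetric matrix of least nuclear norm with projection $P_{\mathcal L}M$.*

For the statistical consequence, define
$$\sigma_2=\min_{X\in\mathcal L,\ \|X\|_F=1}\mathbb E\langle X,xx^\top\rangle^2,\qquad \sigma_3=\min_{T\in\mathrm{Sym}^3U,\ \|T\|_F=1}\mathbb E\langle T,x^{\otimes3}\rangle^2 .$$
The first is always positive. The second involves only a $k$-dimensional projection of $x$, and is treated in Section 4.3.

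**Theorem 2 (convergence).** *Assume Conditions 1 and 2, the bound (1), and $\|x\|,\|\beta_h\|,|\xi|\le\rho$. Suppose the event of Theorem 1 holds and $\sigma_3>0$. There is a quantity $K$, polynomial in $d$, $\rho$, $1/\sigma_2$, $1/\sigma_3$, $\|M_2^\dagger\|$ and $1/\pi_{\min}$, with the following property. Let $\varepsilon,\zeta\in(0,\frac12)$ and*
$$n\ge K\varepsilon^{-2}\log(1/\zeta),\qquad \tau=C(1+\rho)^9\sqrt{\log(1/\zeta)/n}.$$
*With probability $1-\zeta$, Algorithm 1 returns in polynomial time estimates with $|\hat\pi_h-\pi_h|\le\varepsilon$ and $\|\hat\beta_h-\beta_h\|\le\varepsilon$ for all $h$, up to a permutation.*

### 4.1 Identifiability from moments

*The rank is nearly optimal.* The positive semidefinite matrices of rank $k$ form a manifold of dimension $kd-\binom k2\ge kd/2$. If this exceeds $\dim\mathcal L$, almost every such matrix shares its projection with a continuum of others. So when $m=\dim\mathcal L$, no method can recover $M_2$ from its projection beyond $k=2m/d$.

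*Expansion cannot be dropped.* Let the support be the union of two orthogonal subspaces of dimension $d/2$. Then (E1) and (E2) hold with $m\ge d^2/4$. Yet negating every expert on one of the subspaces changes neither $P_{\mathcal L}M_2$ nor $\|M_2\|_*$.

*Some subspaces must be excluded.* Polynomial features form an expander (Section 5). But if $U$ contains the polynomials $1,t_1,t_1^2$, the relation $1\cdot t_1^2=t_1\cdot t_1$ gives an invisible matrix supported on $U$. This is the obstruction found by Chaganty and Liang. Theorem 1 shows that it is rare in high dimension.

### 4.2 Analysis of low-rank regression

**Lemma 1 (dual certificate).** *In the setting of Theorem 1, with probability at least $1-d^{-10}$:*

*(a) every symmetric $X$ with $X_\perp=0$ satisfies $\|X\|_F\le2\sqrt{\mu/\gamma}\,\|P_{\mathcal L}X\|_F$;*

*(b) some $Z\in\mathcal L$ satisfies $\|Z\|\le3$, $\|(I-Z)\Pi\|_F\le2d^{-5}$ and $\|Z_\perp\|\le1-\gamma/2$.*

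The proof is in Appendix A. Write $U$ as the range of a Gaussian matrix $G$, and let
$$\mathcal A(X)=\sum_a\langle A_a,X\rangle A_a .$$
Up to a rank-one change of $\mathcal A$ at each step, the certificate is $Z=\sum_jZ_j$, where
$$R_0=G,\qquad Z_j=\tfrac12\mathcal A(R_jG^\top),\qquad R_{j+1}=R_j-Z_jG .$$
This resembles the golfing scheme of Gross (2011), which draws fresh measurements at every step. We have none to draw. Instead we keep $R_j$ Lipschitz as a function of $G$, and small in mean square along every fixed direction. These two properties make $\|Z_j\|$ small, and they pass to the next residual.

### 4.3 Analysis of the tensor factorization

For $t\in\mathbb R^b$, the *polynomial features* of degree $D$ are $x=(1,t)^{\otimes D}\in\mathrm{Sym}^D\mathbb R^{b+1}$. This is the feature map of the polynomial kernel, and $d=\binom{b+D}D$. Let $\sigma$ be the least eigenvalue of the Gram matrix, under the law of $t$, of the *distinct* monomials of degree at most $3D$.

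**Lemma 2 (third-order identifiability).**

*(a) Under Conditions 1 and 2, if $\binom{k+2}3\le d$, then $\sigma_3>0$ almost surely.*

*(b) Take polynomial features of fixed degree $D$, with $b$ large and $k\le d/\log^Cd$. Under Condition 2, with probability $1-d^{-10}$, we have $\min(\sigma_2,\sigma_3)\ge\sigma/(2\,(3D)!)$.*

The proof is in Appendix B. The last step of the algorithm is covered by a known result.

**Lemma 3** (Anandkumar et al., 2014, Theorem 5.1; Chaganty & Liang, 2013, Lemma 4). *Suppose the $\beta_h$ are linearly independent. There is $K$, polynomial in $d,\rho,\|M_2^\dagger\|$ and $1/\pi_{\min}$, such that the following holds. If $\|\hat M_p-M_p\|_F\le\varepsilon/K$ for $p=2,3$, then step 3 returns all parameters to accuracy $\varepsilon$ with probability $1-\zeta/2$, in polynomial time.*

### 4.4 Synthesis

**Proof of Theorem 1.** Since $m\le d^2$, the bound (1) forces $d$ to be large and $\mu,1/\gamma\le d$. Put $\Delta=M'-M$, $r=\|P_{\mathcal L}\Delta\|_F$ and $e=\|M'\|_*-\|M\|_*$. Pairing $M'$ with $\Pi+\mathrm{sign}(\Delta_\perp)$, which has norm at most one, gives
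$$e\ge\langle\Pi,\Delta\rangle+\|\Delta_\perp\|_* .$$
Now $\Pi=Z-Z_\perp+(I-Z)_T$, and $\|(I-Z)_T\|_F\le4d^{-5}$. By Lemma 1(b),
$$e\ge\tfrac\gamma2\|\Delta_\perp\|_*-3\sqrt d\,r-4d^{-5}\|\Delta_T\|_F .$$
Lemma 1(a) gives $\|\Delta_T\|_F\le2d\,(r+\|\Delta_\perp\|_F)$. Hence $\frac\gamma4\|\Delta_\perp\|_*\le e+4\sqrt d\,r$. The last two bounds imply (2). ∎

**Proof of Theorem 2.** We let $K$ change from line to line. An average of $n$ i.i.d. vectors of norm at most $B$ is within $CB\sqrt{\log(1/\zeta)/n}$ of its mean with probability $1-\zeta/8$, by McDiarmid's inequality. So with probability $1-\zeta/2$, for $p=2,3$, the empirical averages of $x^{\otimes2p}$ and of $(y_p-\langle M_p,x^{\otimes p}\rangle)x^{\otimes p}$ are within $\tau$ of their means. The second mean is zero.

Define $\Delta,r,e$ as above, with $M=M_2$ and $M'=\hat M_2$. Every sampled $xx^\top$ lies in $\mathcal L$, and $\tau\le\sigma_2/2$. Optimality of $\hat M_2$ therefore gives
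$$\tfrac14\sigma_2r^2+\tau e\le\tau r .$$
In particular $e\le r$, so (2) yields $\|\Delta\|_F\le2d^3r$ and hence $e\ge-2d^4r$. Substituting back gives $r\le K\tau$ and $\|\Delta\|_F\le K\tau$.

By the Davis–Kahan theorem, the projector onto $\hat U$ is within $K\tau$ of $\Pi$. Thus the projection $M_3'$ of $M_3$ onto $\mathrm{Sym}^3\hat U$ is within $K\tau$ of $M_3$. The empirical quadratic form in step 2 has least eigenvalue at least $\sigma_3-K\tau\ge\sigma_3/2$. The normal equations then give $\|\hat M_3-M_3'\|_F\le K\tau$, and Lemma 3 finishes the proof. ∎

## 5. Examples

### 5.1 Polynomial features

**Lemma 4.** *For all $q\ge2$ and $D\ge1$, the space $\mathcal L=\mathrm{Sym}^{2D}\mathbb R^q$, viewed as matrices on $\mathrm{Sym}^D\mathbb R^q$, is an $(m,\gamma)$-expander with $m=\dim\mathcal L$ and $\gamma=q/(q+D)$.*

*Proof.* Take an orthonormal basis of $\mathcal L$, scaled by $d/\sqrt m$. Let $v$ be uniform on the unit sphere of $\mathbb C^q$, and put $u=v^{\otimes D}$. The projector onto $\mathcal L$ is $m\,\mathbb E(vv^*)^{\otimes2D}$, so
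$$\Phi(S^\top)=d\,\mathbb E[(u^*Su)\,uu^*].$$
The right side is the classical Berezin transform of $S$. It fixes $I$, which gives (E1).

We recall its spectrum. Under the unitary group, the operators on $\mathrm{Sym}^D\mathbb C^q$ split into inequivalent irreducible components $j=0,\dots,D$. The $j$th contains the compression of $(e_1e_2^\top)^{\otimes j}\otimes I$. This operator has entry $1/\binom Dj$ between $e_1^{\otimes D}$ and $e_2^{\otimes j}\otimes e_1^{\otimes(D-j)}$, while its image has entry $d\,\mathbb E|v_1|^{2D}|v_2|^{2j}$. By Schur's lemma, the $j$th eigenvalue is the ratio
$$\prod_{i=0}^{j-1}\frac{D-i}{q+D+i}.$$
For $j\ge1$ this is at most $D/(q+D)$. Transposition is an isometry, so (E3) follows. ∎

**Corollary 1.** *Fix $D$, let $b$ be large, and use polynomial features with $\sigma>0$. Let $k\le d/\log^Cd$ experts satisfy Condition 2. With probability $1-2d^{-10}$ over their span, the conclusion of Theorem 2 holds with $1/\sigma$ in place of $1/\sigma_2$ and $1/\sigma_3$.*

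*Proof.* Since $\sigma>0$, the visible subspace is all of $\mathrm{Sym}^{2D}\mathbb R^{b+1}$. Its dimension is $\binom{b+2D}{2D}\ge4^{-D}d^2$. Apply Lemmas 4 and 2(b). ∎

For $t$ uniform on $[-1,1]^b$, expanding in products of Legendre polynomials shows that $1/\sigma$ is polynomial in $b$.

### 5.2 Sums of squares

A *Gram matrix* of a form $F$ of degree $2D$ is a matrix $M\succeq0$ on $\mathrm{Sym}^D\mathbb R^b$ with $F(t)=\langle M,t^{\otimes2D}\rangle$.

**Corollary 2.** *Fix $D$. Let $f_1,\dots,f_k$ be independent standard Gaussian harmonic forms of degree $D$ in $b$ variables, with $k\le b^D/\log^Cb$. With probability $1-o(1)$, the form $\sum_hf_h^2$ has exactly one Gram matrix.*

*Proof.* Let $V_0\subset\mathrm{Sym}^D\mathbb R^b$ and $\mathcal L_0\subset\mathcal L=\mathrm{Sym}^{2D}\mathbb R^b$ be the traceless tensors. Their dimensions satisfy $d_0/d\to1$ and $m_0/m\to1$. Matrices in $\mathcal L_0$ are supported on $V_0$.

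The orthogonal group acts irreducibly on $V_0$. So the sum of $A^2$ over an orthonormal basis of $\mathcal L_0$ is scalar on $V_0$, which gives (E1) and (E2) after scaling. The corresponding sum for $\mathcal L\ominus\mathcal L_0$ compresses to a scalar of size at most $(m-m_0)/d_0$. Now use Lemma 4 and $|\langle S,ASA\rangle|\le\frac12(\|AS\|_F^2+\|SA\|_F^2)$. For traceless $S$ on $V_0$, the map $\Phi_0$ of $\mathcal L_0$ satisfies
$$|\langle S,\Phi_0(S)\rangle|\le\frac{d_0}{m_0}\Big(\frac md\cdot\frac D{b+D}+\frac{m-m_0}{d_0}\Big)\|S\|_F^2=o(1)\|S\|_F^2 .$$
As $\Phi_0$ is self-adjoint, Theorem 1 applies to $\mathcal L_0$ on $V_0$.

Let $M=\sum_hf_hf_h^\top$. Let $M'$ be any Gram matrix, with diagonal blocks $M_0'$ on $V_0$ and $M_1'$ on $V_0^\perp$. Then $M_0'$ and $M$ have the same projection onto $\mathcal L_0$. For standard Gaussian $t$, the matrix $\mathbb E\,t^{\otimes2D}$ is positive definite and has the form $\alpha I\oplus Y$. Taking the expectation of $F(t)$ gives
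$$\alpha\,\mathrm{tr}M_0'+\langle Y,M_1'\rangle=\alpha\,\mathrm{tr}M .$$
Hence $\|M_0'\|_*\le\|M\|_*$, and Theorem 1 gives $M_0'=M$. Then $M_1'=0$, and positivity forces $M'=M$. ∎

### 5.3 Other designs

**Isotropic covariates.** Suppose $\|x\|^2=d\ge6$, $\mathbb E\,xx^\top=I$, and $\mathrm{Var}(x^\top Xx)\le\nu\|X\|_F^2$ with $\nu\le d/4$. Take $A=\sqrt{d/(d-1)}\,(xx^\top-I)$ and replace sums by expectations. Diagonalizing $\mathbb E\,A\otimes A$ gives an equivalent finite family. Then (E1) holds, and (E2) holds with $\mu=2\nu$. For traceless $S$,
$$(d-1)\Phi(S)=\mathbb E[(x^\top Sx)(xx^\top-I)]-S .$$
This has Frobenius norm at most $(\nu+1)\|S\|_F$, so (E3) holds with $\gamma=\frac12$. Theorem 1 therefore reaches rank $d/(\nu\,\mathrm{polylog}\,d)$. An *upper* bound on the fourth moments has replaced the lower bound that Chaganty and Liang required.

**Graphs.** Take an $r$-regular graph on $d$ vertices whose nontrivial random-walk eigenvalues have modulus at most $1-\gamma$, where $\gamma\le\frac12$ and $r\ge2$. For each edge, let $A_{ij}=\sqrt{d/r}\,(e_ie_j^\top+e_je_i^\top)$. Then $\Phi$ is the random walk on diagonal matrices, and has norm $1/r$ on off-diagonal ones. So for constant $\gamma$, a positive semidefinite matrix with random $k$-dimensional range can be completed from the edges of *any* such graph of degree at least $k\,\mathrm{polylog}\,d$.

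## 6. Conclusion

The nuclear norm penalty in Spectral Experts restores identifiability when features are dependent. On every expander design, it does so for nearly as many random experts as the second moment can determine. Our guarantees are average-case in the span of the experts, and they assume the exact balance (E1). We have not optimized the logarithms, the power of $\gamma$, or the polynomial in the sample size.

## A. Proofs: Regression

Let $G\in\mathbb R^{d\times k}$ have independent $N(0,1/d)$ entries, and let $U$ be its range. Let $G_1,G_2,G_3$ be independent copies. Set
$$\delta=\sqrt{\mu k/d},\qquad\theta=\sqrt\delta,\qquad\text{so that}\quad1\le\mu\le\delta^2d .$$
Write $X\lesssim Y$ if the $L^{\lceil\log d\rceil}$ norm of $X$ is at most $C(\log d)^CY$. By Markov's inequality, the same bound then holds for $X$ itself, with a larger constant, outside an event of probability $d^{-20}$. Through the constants in (1), we may assume
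$$\delta^{1/4}\le\gamma^2/(C'\log^{C'}d) \tag{3}$$
for an absolute constant $C'$ as large as we wish.

### A.1 Splitting the measurement operator

We have $0\preceq\mathcal A\preceq\mu\,\mathrm{Id}$ and $\mathcal A(X)=\mathcal A(X^\top)\in\mathcal L$. The *deflation* of $\mathcal A$ at a deterministic matrix $Y$ is
$$\mathcal A'(X)=\mathcal A(X)-\langle H,X\rangle H,\qquad H=\mathcal A(Y)/\langle Y,\mathcal A(Y)\rangle^{1/2},$$
with $H=0$ if $\mathcal A(Y)=0$. In particular, $\mathcal A$ is itself a deflation. We have $\mathcal A'(Y)=0$, $0\preceq\mathcal A'\preceq\mathcal A$ and $\|H\|_F^2\le\mu$.

The operator $\mathcal A'$ also comes from a family in $\mathcal L$, whose associated map is $\Phi'(S)=\Phi(S)-HSH/d$. Since $0\preceq\Phi'(I)\preceq I$, Cauchy–Schwarz gives
$$\|\Phi'(S)\|\le\|S\|,\qquad\text{and also}\qquad\|\Phi'(I)-I\|\le\delta^2. \tag{4}$$

The map $\Phi$ is self-adjoint and commutes with transposition. Choose an eigenbasis $(S_s)$ with eigenvalues $\lambda_s$, such that $S_0=I$, $\langle S_s,S_t\rangle=d\,\mathbf 1_{s=t}$, and $S_s^\top=\chi_sS_s$ with $\chi_s=\pm1$. Then
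$$\mathsf A_{ijpq}:=\sum_a(A_a)_{ij}(A_a)_{pq}=\sum_s\lambda_s(S_s)_{ip}(S_s)_{jq}=\sum_s\lambda_s(S_s)_{iq}(S_s)_{jp}.$$
The row Gram matrix of $\mathsf A_{i|jpq}$ equals $d\sum_s\lambda_s^2S_sS_s^\top$. It is also a partial trace of $\mathcal A^2\preceq\mu\mathcal A$, so it is at most $\mu\sum_aA_a^2$. Hence
$$\sum_s\lambda_s^2S_sS_s^\top\preceq\mu I. \tag{5}$$

In the spirit of weak regularity (Frieze & Kannan, 1999), we separate the large eigenvalues, $\mathcal I=\{s:|\lambda_s|\ge\theta\}$. For $X\in\mathbb R^{d\times k}$, let $V(X)$ be the block row $[S_sX]_{s\in\mathcal I}$. Let $\Lambda=\mathrm{diag}(\lambda_s)_{s\in\mathcal I}\otimes I_k$. Given a deflation, define
$$\mathsf D_{ijpq}=\mathsf A_{ijpq}-H_{ij}H_{pq}-\sum_{s\in\mathcal I}\lambda_s(S_s)_{iq}(S_s)_{jp},$$
$$\mathsf Q_{ijpq}=\mathsf D_{ijpq}-\sum_{s\in\mathcal I}\lambda_s(S_s)_{ip}(S_s)_{jq}.$$
These act on matrices by contracting $p,q$. Let $\mathcal D(X,Y)$ be the operator $W\mapsto\mathsf D(WX^\top)Y$ on $\mathbb R^{d\times k}$. With $N_s=(S_sX)^\top W$, the definitions give
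$$\mathcal A'(XY^\top)=V(X)\Lambda V(Y)^\top+V(Y)\Lambda V(X)^\top+\mathsf Q(XY^\top), \tag{6}$$
$$\langle WX^\top,\mathcal A'(WX^\top)\rangle=\langle W,\mathcal D(X,X)W\rangle+\sum_{s\in\mathcal I}\lambda_s\chi_s\,\mathrm{tr}(N_s^2). \tag{7}$$
Note that $\sum_{s\in\mathcal I}|\mathrm{tr}(N_s^2)|\le\|V(X)\|^2\|W\|_F^2$.

**Lemma 5.** *Each of $\|\mathsf Q(G_1G_2^\top)\|$, $\|\mathcal D(G_1,G_2)\|$ and $\|V(G_1)^\top V(G_2)\|$ is $\lesssim\theta$.*

*Proof.* By (5) and Cauchy–Schwarz, $\|\sum_{\mathcal I}\lambda_sS_s\otimes S_s\|\le\mu/\theta$, and the same holds if either factor is transposed. Every unfolding of $H\otimes H$ has norm at most $\mu$. So for $\mathsf T\in\{\mathsf D,\mathsf Q\}$:

- every unfolding of one index against three has norm at most $4\sqrt{\mu d}$, by (5);
- $\|\mathsf T_{ij|pq}\|\le3\mu/\theta$;
- $\|\mathsf T_{iq|jp}\|\le\theta d+2\mu/\theta\le3\theta d$, because the large eigenvalues have been removed.

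Also, $\mathsf Q$ is symmetric in $p,q$. We now apply Lemma 8. A Kronecker delta on $[k]$ contributes a factor $\sqrt k$ when its two indices lie on the same side of an unfolding, and a factor $1$ otherwise.

For $\mathsf Q(G_1G_2^\top)$, putting the two Gaussians on the same side gives at most $4\sqrt{k\mu d}/d=4\delta$. Putting them on opposite sides gives at most $3\theta$.

The entry of $\mathcal D(G_1,G_2)$ in row $(i,l)$ and column $(p,h)$ is $\sum_{j,q}\mathsf D_{ijpq}(G_1)_{qh}(G_2)_{jl}$. Same-side unfoldings again give at most $4\delta$. The other two give $k\|\mathsf D_{ij|pq}\|/d\le3\delta^2/\theta$ and $\|\mathsf D_{iq|jp}\|/d\le3\theta$.

For the last matrix, put $\mathsf V_{stij}=(S_s^\top S_t)_{ij}$ and $\kappa=\mu/\theta^2$. By (5), $\sum_{\mathcal I}S_sS_s^\top=\sum_{\mathcal I}S_s^\top S_s\preceq\kappa I$. This gives $\|\mathsf V_{si|tj}\|\le\kappa$. Together with orthogonality of the $S_s$, it gives $\|\mathsf V_{s|tij}\|\le\sqrt{\kappa d}$. Cauchy–Schwarz applied to $\sum_{s,t}\langle S_tu_s,S_sv_t\rangle$ gives $\|\mathsf V_{sj|ti}\|\le\kappa$. All four unfoldings are therefore bounded by $\max(\sqrt{k\kappa/d},\,k\kappa/d)=\theta$. ∎

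### A.2 Lipschitz residuals

Call $R:\mathbb R^{d\times k}\to\mathbb R^{d\times k}$ *$\ell$-regular* if it is $\ell$-Lipschitz in Frobenius norm and $R(GO)=R(G)O$ for all orthogonal $O$. Such a map is odd. We abbreviate $R(G)$ to $R$. Orthogonal invariance shows that regular maps $R,R'$ satisfy
$$\mathbb E[R_{ph}R'_{ql}]=\mathbf 1_{h=l}\,\mathbb E[RR'^\top]_{pq}/k. \tag{8}$$
We use two seminorms, the first on maps and the second on matrices:
$$a(R)^2=\frac dk\sup_{\|v\|=1}\mathbb E\|v^\top R\|^2,\qquad N(X)^2=\sup_{\|W\|_F=1}\langle WX^\top,\mathcal A(WX^\top)\rangle .$$
We have $a(G)=1$. The Gaussian Poincaré inequality gives $a(R)\le\ell$ for $\ell$-regular $R$.

**Lemma 6.** *Let $R$ be $6$-regular, let $\mathcal A'$ be the deflation at $\mathbb E[RG^\top]$, and let $R^+=R-\frac12\mathcal A'(RG^\top)G$. Then:*

*(a) $N(R)$ and $\|\mathcal A'(RG^\top)\|$ are both $\lesssim a(R)+\sqrt\theta$;*

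*(b) $a(R^+)\le a(R)+C\delta$, and if $R=G$ then $a(R^+)\le C\delta$.*

*Proof.* (a) Put $\Gamma=\frac dk\mathbb E\,RR^\top$, so that $\|\Gamma\|=a(R)^2$. By (8), for any deflation,
$$\mathbb E\,V(R)^\top V(R)=\big[\mathrm{tr}(S_s^\top S_t\Gamma)/d\big]_{s,t}\otimes I_k, \tag{9}$$
$$\mathbb E\,\mathcal D(R,R)W=\Big(\Phi'(\Gamma)-\frac1d\sum_{s\in\mathcal I}\lambda_sS_s\Gamma S_s\Big)W. \tag{10}$$
The matrix (9) has norm at most $a(R)^2$. The subtracted matrix in (10) has norm at most $a(R)^2\mu/(\theta d)\le\theta\,a(R)^2$. By Lemmas 5 and 9, both $V(R)^\top V(R)$ and $\mathcal D(R,R)$ deviate from their means by $\lesssim\theta$. Hence $\|V(R)\|^2\lesssim a(R)^2+\theta$. Identity (7) with $H=0$ gives the same bound for $N(R)^2$.

By the choice of deflation, $\mathcal A'(RG^\top)$ has mean zero, so we may center each term in (6). The first two terms and their means are $\lesssim a(R)+\sqrt\theta$, by Hölder's inequality and the bounds on $V(R)$ and $V(G)$. The centered third term is $\lesssim\theta$, by Lemmas 5 and 9.

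(b) Put $S=\frac dk\mathbb E\,RG^\top$. Cauchy–Schwarz gives $\|S\|\le a(R)$. Consider the trilinear map $\mathcal A'(X_1X_2^\top)X_3$ at $(R,G,G)$. Using (8), its three pair averages are:

- $0$, from slots 1 and 2;
- $\Phi'(I)R$, from slots 2 and 3;
- $\Phi'(S^\top)G$, from slots 1 and 3.

For a unit vector $v$, the partial trace of $\mathcal A'^2\preceq\mu\mathcal A$ gives
$$\mathbb E\|v^\top\mathcal A'(G_1G_2^\top)G_3\|^2\le\frac kd\cdot\frac k{d^2}\cdot\mu d=\frac kd\,\delta^2 .$$
Lemma 9 with $p=2$ therefore shows that
$$R^+=\big(I-\tfrac12\Phi'(I)\big)R-\tfrac12\Phi'(S^\top)G+E,\qquad a(E)\le C\delta .$$
By (4), the first two terms have seminorms at most $\frac12(1+\delta^2)a(R)$ and $\frac12a(R)$. If $R=G$, then $S=I$ and they sum to $(I-\Phi'(I))G$, whose seminorm is at most $\delta^2$. ∎

**Lemma 7.** *Fix a deflation $\mathcal A'$, and let $\mathcal HW=\mathcal A'(WG^\top)G$. With probability $1-Cd^{-20}$:*

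*(a) $\|G^\top G-I\|\le\frac12$ and $N(G)^2\le3$, so that $0\preceq\mathcal H\preceq3\,\mathrm{Id}$;*

*(b) $\langle W,\mathcal HW\rangle\ge\frac\gamma2\|W\|_F^2$ whenever $G^\top W$ is symmetric;*

*(c) if $\mathcal A'(I)=0$, then $Z_0=\frac12\mathcal A'(GG^\top)$ satisfies $\|Z_0\|\le2$ and $\|(Z_0)_\perp\|\le1-\frac34\gamma$.*

*Proof.* Take $R=G$ in (9) and (10), so that $\Gamma=I$. Lemmas 5 and 9 give
$$\|V(G)^\top V(G)-I\|\lesssim\theta,\qquad\|\mathcal D(G,G)-\mathrm{Id}\|\lesssim\theta .$$
By (3), both are at most $\gamma/10$ with the stated probability. Since $G$ is a block of $V(G)$, part (a) follows from (7) with $H=0$.

In (b), the matrix $N_0=G^\top W$ is symmetric, so its term in (7) is nonnegative. The other terms have $|\lambda_s|\le1-\gamma$. The quadratic form is thus at least
$$\big(1-\tfrac\gamma{10}-(1-\gamma)(1+\tfrac\gamma{10})\big)\|W\|_F^2\ge\tfrac\gamma2\|W\|_F^2 .$$

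In (c), $Z_0$ has mean zero, and $\|\mathbb E\,V(G)\Lambda V(G)^\top\|\le k\mu/(\theta d)\le\theta$. Centering (6) gives
$$\|Z_0-V(G)\Lambda V(G)^\top\|\lesssim\theta .$$
Compression to $U^\perp$ removes the block $s=0$. What remains of $V(G)\Lambda V(G)^\top$ has norm at most $(1-\gamma)(1+\gamma/10)$. ∎

### A.3 Proof of Lemma 1

Let $J=\lceil100\gamma^{-1}\log d\rceil$ and $\eta=\gamma/(4J)$. We construct regular maps $R_0=G,R_1,\dots,R_J$. For $j\ge1$, their Lipschitz constants $\ell_j$ and seminorms will satisfy
$$\ell_j\le5+2(j-1)\eta\le6,\qquad a(R_j)\le Cj\delta. \tag{11}$$

**Step 1: One correction.** Given $R_j$, let $\mathcal A_j$ be the deflation at $\mathbb E[R_jG^\top]$, and let $\mathcal H_j$ be its operator from Lemma 7. Put
$$Z_j=\tfrac12\mathcal A_j(R_jG^\top),\qquad R_j^+=R_j-Z_jG=(\mathrm{Id}-\tfrac12\mathcal H_j)R_j .$$
Let $\mathcal G_j$ be the set of $G$ on which the conclusions of Lemma 7 hold for $\mathcal A_j$ and, if $j\ge1$, also $N(R_j)\le\eta$ and $\|Z_j\|\le\eta$. This set is invariant under $G\mapsto GO$.

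By (3), $J\delta+\delta^{1/4}$ is smaller than $\eta$ by any fixed power of $\log d$ that we require. Lemmas 6(a) and 7, together with (11), therefore give $\Pr(\mathcal G_j^c)\le Cd^{-20}$.

**Step 2: The Lipschitz bound.** Take $G,G'\in\mathcal G_j$, and write $R=R_j(G)$ and $R'=R_j(G')$. Then
$$R_j^+(G)-R_j^+(G')=\big(\mathrm{Id}-\tfrac12\mathcal H_j(G)\big)(R-R')-\tfrac12\mathcal A_j\big(R'(G-G')^\top\big)G-Z_j(G')(G-G').$$
The operator in the first term is a contraction. Cauchy–Schwarz for the form $\mathcal A_j\preceq\mathcal A$ bounds the second term by $\frac12N(G)N(R')\|G-G'\|_F$. So on $\mathcal G_j$, the map $R_j^+$ has Lipschitz constant at most $5$ if $j=0$, and at most $\ell_j+2\eta$ otherwise.

**Step 3: Extension.** By Kirszbraun's theorem, $R_j^+|_{\mathcal G_j}$ extends to a map $\tilde R$ on all of $\mathbb R^{d\times k}$ with the same Lipschitz constant. Define
$$R_{j+1}(G)=\int\tilde R(GO)O^\top\,dO,$$
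using Haar measure. This map is regular and agrees with $R_j^+$ on $\mathcal G_j$.

Both $R_{j+1}$ and $R_j^+$ have Frobenius norm at most $Cd(1+\|G\|_F)^3$ everywhere. Cauchy–Schwarz then gives
$$a(R_{j+1}-R_j^+)^2\le Cd^6\Pr(\mathcal G_j^c)^{1/2}\le\delta^2 .$$
With Lemma 6(b), this proves (11) for $j+1$.

**Step 4: The certificate.** Work on $\bigcap_{j<J}\mathcal G_j$, which has probability at least $1-d^{-10}$. There,
$$R_j=(I-Z_0-\dots-Z_{j-1})G,$$
so $G^\top R_j$ is symmetric. By Lemma 7(a) and (b),
$$\|R_{j+1}\|_F^2\le\|R_j\|_F^2-\tfrac14\langle R_j,\mathcal H_jR_j\rangle\le(1-\gamma/8)\|R_j\|_F^2 .$$
Thus $Z=\sum_{j<J}Z_j\in\mathcal L$ satisfies $\|(I-Z)G\|_F\le d^{-5}$, and hence $\|(I-Z)\Pi\|_F\le2d^{-5}$. Also $\|Z-Z_0\|\le J\eta=\gamma/4$. Since $\mathcal A_0(I)=0$, Lemma 7(c) completes part (b).

For part (a), write $X=WG^\top+GW^\top$ with $W$ of least Frobenius norm. Then $W$ is orthogonal to $GK$ for every antisymmetric $K$, so $G^\top W$ is symmetric. Since $\|X\|_F^2\le8\|W\|_F^2$,
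$$\mu\|P_{\mathcal L}X\|_F^2\ge\langle X,\mathcal A(X)\rangle\ge4\langle W,\mathcal H_0W\rangle\ge\tfrac\gamma4\|X\|_F^2 .\qquad∎$$

## B. Proofs: Tensor factorization

**Proof of Lemma 2.** (a) By (E1), the support contains $d$ linearly independent points $x_i$. The vectors $G^\top x_i\in\mathbb R^k$ have a joint density. The cubic forms on $\mathbb R^k$ have dimension at most $d$, so almost surely no nonzero one vanishes at all these points.

(b) The case $D=2$ is essentially in Bafna et al. (2022, Section 6.4). Put $q=b+1$. If $F$ is a fully symmetric tensor of order $p$, the coefficient vector of $\langle F,(1,t)^{\otimes p}\rangle$ has norm at least $\|F\|_F$. Hence $\sigma_2\ge\sigma$. For $\sigma_3$, it suffices to bound from below
$$\|\mathrm{Sym}\,T\|_F^2=\frac1{(3D)!}\sum_\varpi\langle T,\varpi T\rangle,\qquad T\in\mathrm{Sym}^3U,$$
where $\varpi$ permutes the $3D$ slots.

The slots form three blocks of size $D$. A permutation that maps blocks to blocks contributes $\|T\|_F^2$. Any other permutation makes some block meet the image of a block in $j$ slots, with $1\le j\le D-1$. Factoring $G$ out of these two blocks gives
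$$|\langle T,\varpi T\rangle|\le\|G^\dagger\|^2\,\|\mathcal C_j(G,G)\|\,\|T\|_F^2,$$
where
$$\mathcal C_j(X,Y)_{(h,\beta),(l,\alpha)}=\sum_{\omega\in[q]^j}X_{(\omega,\alpha),h}\,Y_{(\omega,\beta),l},\qquad\alpha,\beta\in[q]^{D-j}.$$

The mean of $\mathcal C_j(G,G)$ is $I_k/d$ tensored with a partial trace of a projector, so it has norm at most $q^j/d$. By Lemma 9, its fluctuation is controlled by $\mathcal C_j(G_1,G_2)$. By Jensen's inequality, we may replace the symmetric columns of $G_1,G_2$ by tensors with independent $N(0,1/d)$ entries. The four unfoldings in Lemma 8 then have norms $k/d$, $q^{D-j}/d$, and $\sqrt{kq^D}/d$ twice.

Since $q^D\le D!\,d$, we get $\|\mathcal C_j(G,G)\|\lesssim D!\,(\sqrt{k/d}+1/q)$. So with probability $1-d^{-10}$, all these matrices have norm $o(1)$ and $\|G^\dagger\|\le2$. Therefore $\|\mathrm{Sym}\,T\|_F^2\ge(1/(3D)!-o(1))\|T\|_F^2$. ∎

## C. Basic lemmas

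The first lemma is the noncommutative Khintchine inequality applied twice (see Haagerup & Pisier, 1993).

**Lemma 8.** *Let $X_{rc}=\sum_{\alpha,\beta}\mathsf T_{rc\alpha\beta}\,g_\alpha g'_\beta$, where $g,g'$ are independent standard Gaussian vectors and every index takes at most $N$ values. For $p\ge1$, the $L^p$ norm of $\|X\|$ is at most*
$$C(p+\log N)\max\big(\|\mathsf T_{r\alpha\beta|c}\|,\ \|\mathsf T_{r|c\alpha\beta}\|,\ \|\mathsf T_{r\alpha|c\beta}\|,\ \|\mathsf T_{r\beta|c\alpha}\|\big).$$

The second uses the Maurey–Pisier inequality (Pisier, 1986). Let $F$ be a locally Lipschitz map into a finite-dimensional normed space, whose derivative has polynomial growth. If $G'$ is an independent copy of $G$, then
$$\|F(G)-\mathbb EF\|_{L^p}\le\tfrac\pi2\,\|DF(G)[G']\|_{L^p}. \tag{12}$$
Iterating such inequalities to reach a decoupled Gaussian chaos is also the approach of Adamczak & Wolff (2015).

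**Lemma 9 (decoupling Lipschitz maps).** *Let $s\le3$. Let $R_1,\dots,R_s$ be odd maps of $\mathbb R^{d\times k}$ to itself with Lipschitz constants $\ell_i$, and let $\mathcal B$ be an $s$-linear map into a finite-dimensional normed space. Form $F(G)$ from $\mathcal B(R_1(G),\dots,R_s(G))$ as follows:*

- *for $s=1$, leave it unchanged;*
- *for $s=2$, subtract its mean;*
- *for $s=3$, subtract its three pair averages, such as $\mathbb E_{G'}\mathcal B(R_1(G),R_2(G'),R_3(G'))$.*

*Then for all $p\ge1$,*
$$\|F(G)\|_{L^p}\le C\,\ell_1\cdots\ell_s\,\|\mathcal B(G_1,\dots,G_s)\|_{L^p}.$$

*Proof.* In each case $\mathbb EF=0$, by centering or by oddness. Apply (12). By the product rule, $DF(G)[G']$ is a sum of $s$ terms. The $i$th has $DR_i(G)[G']$ in slot $i$, and in the remaining slots it is exactly the expression defined for $s-1$ maps.

Given $G$, this term is linear in a centered Gaussian whose covariance is at most that of $\ell_iG'$. Adding an independent Gaussian to make up the difference can only increase the $L^p$ norm, by Jensen's inequality. So we may put $\ell_iG'$ in slot $i$. Now condition on $G'$ and induct on $s$. ∎
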